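# MAXMIN BOND PORTFOLIOS BY ELEMENTARY ARGUMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbás and Ibáñez (1995) proved that, with finitely many bonds, no short sales, and positive bond values that are convex in the shock, every polytope of feasible portfolios contains a maxmin portfolio. Here existence is obtained from one convergent subsequence, for every nonempty closed set of feasible portfolios and without convexity or positivity of the values. Their argument also identifies the guaranteed amount, and their saddle point theorem depends on this. Under their convexity hypotheses, that amount is found here for every nonempty closed convex set of feasible portfolios by minimizing a finite sum of squared shortfalls. The method is a one-sided, finite form of an argument of Nikaidô. No separation, duality or minimax theorem is invoked. A short proof is added of their result on dispersion measures, for pure discount bonds whose maturities bracket the planning period.

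**Key Words and Phrases**

Maxmin Portfolio, Shortfall, Least Squares, Saddle Point, Dispersion Measure.

## I. Introduction

The link between immunization and maxmin behavior goes back to Bierwag and Khang (1979), and Prisman (1986) expressed it in terms of saddle points. When the shocks on interest rates are as general as those of Fong and Vasicek (1984), immunization is usually impossible. One then asks whether some portfolio still offers a best guarantee.

Balbás and Ibáñez (1995), hereafter BI, answered this question in their Theorem 2.1, the main result of their paper.¹ They describe the feasible set by its extreme points, construct an upper bound for all guarantees, and reach the bound through a lemma from a companion paper (published as Balbás and Ibáñez (1998)). This gives existence together with a minimax equality, from which they derive saddle point conditions. More recently, Luxenberg, Schiele and Boyd (2024) obtained saddle points in a related bond model from the theorem of Sion (1958). In both treatments the decisive step is delegated to another result.

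The present note proves both conclusions directly. Existence requires only the classical argument of Weierstrass. The minimax equality, a special case of the theorems of Kneser (1952) and Fan (1953), follows from one observation. If a portfolio falls short of the bound under some shocks, average these shocks with the shortfalls as weights, and move toward the portfolio that does best against the average. The sum of squared shortfalls then decreases.

Squared positive parts were used in game theory by Brown and von Neumann (1950) and Nikaidô (1959). The closest earlier proof I know is Calder's (2025) simplification of Nikaidô's. The argument below removes its integrals and its symmetrization, and needs no topology on the shocks.

The second section treats existence, and the third the guaranteed amount and the saddle points. The fourth deals with pure discount bonds. The fifth compares the proofs with earlier ones, and the sixth concludes. All proofs are in the Appendix.

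## II. Existence of a Maxmin Portfolio

An investor with capital $C>0$ and planning period $m\in(0,T)$ chooses among $n$ bonds with positive prices $P_1,\dots,P_n$. The admissible shocks form a nonempty set $K$ of real functions on $[0,T]$, and the real number $V_i(k)$ is the value of bond $i$ at time $m$ under shock $k$. The feasible portfolios and their values are

$$Q=\Big\{q\in\mathbb R^n:\ q_i\ge0,\ \sum_{i=1}^n q_iP_i=C\Big\},\qquad V(q,k)=\sum_{i=1}^n q_iV_i(k).$$

Thus $Q$ is compact and $V$ is linear in $q$. Portfolio $q$ guarantees the amount

$$\overline V(q)=\inf_{k\in K}V(q,k),$$

and it is *maxmin* in a set $Q^*\subseteq Q$ if it maximizes $\overline V$ over $Q^*$. BI work under three hypotheses.

**H1:** The set $K$ is convex.

**H2:** Every $V_i$ is convex on $K$.

**H3:** Every $V_i$ is strictly positive on $K$.

Their Theorem 2.1 gives a maxmin portfolio in each nonempty closed convex $Q^*\subseteq Q$ with finitely many extreme points. It is contained in the following statement, which assumes none of H1, H2 and H3.²

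**Theorem 2.1.** *Every nonempty closed set $Q^*\subseteq Q$ contains a portfolio that is maxmin in $Q^*$.*

**Proof.** Given in the Appendix. □

In particular, the theorem covers the portfolios with duration $m$, whenever there are any.

## III. The Guaranteed Amount and the Saddle Points

Fix a nonempty closed $Q^*\subseteq Q$ and put

$$W(k)=\max_{q\in Q^*}V(q,k),\qquad v=\inf_{k\in K}W(k).$$

An investor who knew the shock in advance would obtain $W(k)$.³ A minimizer of $W$, if there is one, is called a *worst shock*. For all $q\in Q^*$ and $k\in K$,

$$\overline V(q)\le V(q,k)\le W(k),\qquad\text{and hence}\qquad \overline V(q)\le v\le W(k).\tag{1}$$

Under convexity the bound $v$ is attained.

**Theorem 3.1.** *Assume H1 and H2, and let $Q^*\subseteq Q$ be nonempty, closed and convex. Then some $q^*\in Q^*$ satisfies $V(q^*,k)\ge v$ for every $k\in K$. Consequently $q^*$ is maxmin in $Q^*$, and*

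$$\max_{q\in Q^*}\ \inf_{k\in K}V(q,k)=\inf_{k\in K}\ \max_{q\in Q^*}V(q,k).\tag{2}$$

**Proof.** Given in the Appendix. □

This contains equations (3) and (6) of BI. Its proof does not use Theorem 2.1, so it gives their existence theorem and their formula in one step. The lemma that BI import also follows, in the form in which they use it. Indeed, if for each shock some portfolio of $Q^*$ is worth at least $\mu C$, then $v\ge\mu C$, so $q^*$ is worth at least $\mu C$ under all shocks.

Unlike existence, equality (2) can fail without convexity. Take $C=P_1=P_2=1$, constant shocks $k\in\mathbb R$, $V_1(k)=e^k$, $V_2(k)=e^{-k}$ and $Q^*=\{(1,0),(0,1)\}$. Both portfolios guarantee $0$, while $v=1$.

**Definition 3.2.** A pair $(q^*,k^*)\in Q^*\times K$ is a *saddle point* if $V(q,k^*)\le V(q^*,k^*)\le V(q^*,k)$ for all $q\in Q^*$ and $k\in K$.

Theorem 3.2 of BI now follows, with no restriction on the extreme points.

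**Corollary 3.3.** *Under the assumptions of Theorem 3.1, $(q^*,k^*)$ is a saddle point if and only if $q^*$ is maxmin in $Q^*$ and $k^*$ is a worst shock.*

**Proof.** Given in the Appendix. □

## IV. Which Portfolio of Pure Discount Bonds is Maxmin?

Suppose that the bonds pay no coupons and mature at $T_1<\dots<T_n$ in $(0,T]$. Write $x_i=T_i-m$, and let $\alpha_i=q_iP_i/C$ be the share of capital in bond $i$. Shocks are added to the instantaneous forward rates. If $R>0$ is the initial capitalization factor from $0$ to $m$, then

$$V(q,k)=RC\sum_{i=1}^n\alpha_i\exp\Big(-\int_m^{T_i}k(s)\,ds\Big).\tag{3}$$

A portfolio *matches duration* if $\sum_i\alpha_ix_i=0$. Such portfolios exist exactly when $T_1\le m\le T_n$, a condition that BI leave implicit. The two dispersion measures are

$$M^2=\sum_i\alpha_ix_i^2,\qquad \tilde N=\sum_i\alpha_i|x_i|.$$

Fix $\lambda>0$. The *FV shocks*, after Fong and Vasicek, are all continuously differentiable $k$ with $k'\le\lambda$. The *BI shocks* are all integrable $k$ with $|k(s)-k(t)|\le\lambda$ for every $s$ and $t$.

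If a bond matures at $m$, let $I$ consist of that bond. Otherwise let $I$ consist of the last bond maturing before $m$ and the first maturing after $m$. Exactly one portfolio $q^\circ$ matches duration and holds only bonds in $I$. The next statement is Proposition 4.1 of BI.

**Proposition 4.1.** *For pure discount bonds as above, with $T_1\le m\le T_n$ and $\lambda>0$, the portfolio $q^\circ$ is the unique solution of each of these problems:*

*i) maximize $\overline V$ over $Q$ under the FV shocks;*

*ii) maximize $\overline V$ over $Q$ under the BI shocks;*

*iii) minimize $M^2$ over the duration matching portfolios;*

*iv) minimize $\tilde N$ over the duration matching portfolios.*

**Proof.** Given in the Appendix. □

## V. Comparing with Earlier Proofs

### A. The case of existence

BI prove existence by showing that the bound $v$ is attained. That is why they need convexity, extreme points and an outside lemma. The proof of Theorem 2.1 never identifies the optimal value, and so needs none of these. It is the standard proof that an infimum of continuous functions attains its maximum on a compact set. I claim no novelty for that principle, only that it suffices here.

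### B. The case of the guaranteed amount

The usual route to results like (2) is separation, as in Fan, Glicksberg and Hoffman (1957). One builds an auxiliary convex set, separates it from an open orthant, shows that the normal vector is nonnegative, and rescales it. This is brief only when the separation theorem is taken for granted. The sets need not be a positive distance apart, so the usual proof of that theorem takes a nearest point argument followed by a passage to the limit.

The least squares step in the Appendix descends from the nearest point argument (see von Neumann and Morgenstern (1944)). However, it needs no auxiliary set and no limit of hyperplanes, and its weights are nonnegative by definition. The reduction to finitely many shocks is the standard one, used by Kneser (1952) and Fan (1953).

The induction of Loomis (1946), presented by von Stengel (2024), is also short, but it concerns matrix games. To reach (2) for polytopes, one must add the same reduction and the same averaging of shocks as in the Appendix. There, the entire induction is replaced by one derivative.

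Calder (2025), following Nikaidô, minimizes a double integral of squared gains over pairs of strategies. He differentiates it, integrates the resulting inequality again, and concludes by skew-symmetry. This requires a continuous payoff and two compact convex sets with nonempty interior in Euclidean spaces. His extension to an unbounded set is for payoffs quadratic in the unbounded variable. The FV and BI shock sets are unbounded and infinite dimensional. Measuring shortfalls from the fixed level $v$ leaves only the portfolio to be varied, and a finite sum then suffices.

These comparisons are the basis for calling the proof simpler. Its ingredients are classical, and I cannot exclude that they have been combined in the same way elsewhere in the large literature on minimax theorems.

## VI. Conclusions

With finitely many bonds and no short sales, a maxmin portfolio exists in every nonempty closed feasible set, by compactness alone. When that set, the set of shocks and the bond values are convex, one least squares step identifies the guaranteed amount and gives the saddle point characterization. Positivity of the values and finiteness of the set of extreme points are not needed for either result.

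## Appendix

**Proof of Theorem 2.1.** Choose $q^j\in Q^*$ with $\overline V(q^j)\to\sup_{Q^*}\overline V$. Since $Q^*$ is compact, we may assume that $q^j\to q^*\in Q^*$. For every $k\in K$,

$$V(q^*,k)=\lim_j V(q^j,k)\ \ge\ \lim_j\overline V(q^j)=\sup_{Q^*}\overline V.$$

Taking the infimum over $k$ shows that $q^*$ is maxmin. □

**Proof of Theorem 3.1.** By (1), only the first assertion needs proof, and it is trivial if $v=-\infty$. Each inequality $V(q,k)\ge v$ defines a closed subset of the compact set $Q^*$. It is therefore enough to satisfy finitely many of them, say for $k_1,\dots,k_r$.

Write $x_+=\max\{x,0\}$, so that $(x_+)^2$ has derivative $2x_+$. Let $q$ minimize the continuous function

$$S(p)=\sum_{j=1}^r\big(v-V(p,k_j)\big)_+^2$$

over $Q^*$, and let $s_j=(v-V(q,k_j))_+$ be its shortfalls. We claim that they all vanish.

Otherwise $s=\sum_js_j>0$, and $\bar k=\sum_j(s_j/s)k_j$ belongs to $K$ by H1. By the definition of $v$, some $p\in Q^*$ has $V(p,\bar k)\ge v$. Since $p$ has nonnegative entries, H2 gives

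$$\sum_js_jV(p,k_j)\ \ge\ sV(p,\bar k)\ \ge\ sv\ >\ \sum_js_jV(q,k_j),$$

where the last inequality holds because $V(q,k_j)<v$ whenever $s_j>0$. Hence

$$\frac{d}{dt}S\big(q+t(p-q)\big)\Big|_{t=0}=-2\sum_js_j\big[V(p,k_j)-V(q,k_j)\big]<0.$$

The segment from $q$ to $p$ lies in $Q^*$, so this contradicts the choice of $q$. □

**Proof of Corollary 3.3.** The saddle point inequalities say that $W(k^*)\le V(q^*,k^*)\le\overline V(q^*)$. By (1), this holds exactly when $\overline V(q^*)=v=W(k^*)$. The first equality means that $q^*$ is maxmin, by Theorem 3.1. The second means that $k^*$ is a worst shock. □

**Proof of Proposition 4.1.** We treat both families of shocks together. For $\theta\in\mathbb R$ put

$$\begin{aligned}
\varphi(x)&=\tfrac\lambda2x^2, & k_\theta(s)&=\theta+\lambda(s-m) &&\text{in the FV case},\\
\varphi(x)&=\tfrac\lambda2|x|, & k_\theta(s)&=\theta+\tfrac\lambda2\operatorname{sign}(s-m) &&\text{in the BI case}.
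\end{aligned}$$

Each $k_\theta$ is admissible, and $\int_m^{T_i}k_\theta=\theta x_i+\varphi(x_i)$.

As BI observe, only these shocks matter. Given an admissible $k$, take $\theta=k(m)$ in the FV case and $\theta=(\sup k+\inf k)/2$ in the BI case. Then $k\ge k_\theta$ before $m$ and $k\le k_\theta$ after $m$, so (3) gives $V(q,k)\ge V(q,k_\theta)$. Therefore

$$\overline V(q)=RC\inf_{\theta\in\mathbb R}G_q(\theta),\qquad G_q(\theta)=\sum_i\alpha_ie^{-\theta x_i-\varphi(x_i)}.\tag{4}$$

There are numbers $d$ and $\theta^\circ$ such that

$$h_i=\varphi(x_i)-(d-\theta^\circ x_i)$$

is zero for $i\in I$ and positive for $i\notin I$. If a bond matures at $m$, take $d=\theta^\circ=0$. Otherwise let $a<0<b$ be the two values of $x_i$ with $i\in I$, and let $d-\theta^\circ x$ be the line that agrees with $\varphi$ at $a$ and $b$. Outside $[a,b]$ this line lies strictly below $\varphi$. In the FV case the difference is $\frac\lambda2(x-a)(x-b)$, and in the BI case the slope of the line is strictly between $-\lambda/2$ and $\lambda/2$.

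For a duration matching portfolio,

$$\sum_i\alpha_i\varphi(x_i)=d+\sum_i\alpha_ih_i\ \ge\ d,$$

with equality exactly for $q^\circ$. The left side is $\frac\lambda2M^2$ or $\frac\lambda2\tilde N$, which settles iii) and iv).

For any $q\in Q$,

$$G_q(\theta^\circ)=e^{-d}\sum_i\alpha_ie^{-h_i}\le e^{-d},$$

with equality exactly when $q$ holds only bonds in $I$. In that case $G_q'(\theta^\circ)=-e^{-d}\sum_i\alpha_ix_i$, so $\theta^\circ$ minimizes the convex function $G_q$ exactly when $q$ also matches duration. By (4), $\overline V(q)\le RCe^{-d}$, with equality exactly for $q=q^\circ$. This settles i) and ii). □

## Footnotes

¹ The authors return to the subject in Balbás and Ibáñez (2002). Theorem and equation numbers attributed to BI refer to the 1995 working paper.

² Without H3, $\overline V(q)$ and $v$ may equal $-\infty$. The statements and proofs allow this.

³ In the notation of BI, $W(k)=CU(k)$ and $v=\mu_0^*C$, and the worst shocks are the solutions of their program $(PK)$.
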